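# The Pareto Regret Frontier of Matroid Semi-Bandits with a Predicted List

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that shows $K$ items per round is often given a predicted list. It should lose little against this list and remain competitive with all others. The optimal trade-off is known for $K=1$. We determine it for every matroid, up to logarithmic factors, as a function of how many items a competing list replaces and how far down the predicted order it reaches. Suppose that any $K$ items may be shown, $N$ items are not predicted, and the horizon $T$ is large. If the regret against the prediction is $C$, then the optimal regret against lists with $k\ge1$ new items is $C+\sqrt{kNT}+NT/C$ for stochastic losses and oblivious adversaries. For adaptive adversaries it is $C+kNT/C$. One algorithm attains both bounds for all $k$ simultaneously.

## 1 INTRODUCTION

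In a combinatorial semi-bandit, a learner repeatedly selects a list of items and observes the loss of each selected item. The items may be recommendations on a page, advertisements in slots, or links of a spanning tree. In each of these cases the feasible lists are the bases of a matroid (Kveton et al., 2014).

Such a system rarely starts from nothing. An offline model usually supplies a default list and an order on the remaining items. Minimax algorithms ignore this information. Their regret guarantee is of order $\sqrt{KLT}$ for $L$ items (Audibert et al., 2014), even against the default. We would like a much smaller regret against the default, together with good guarantees when the prediction is wrong.

Lattimore (2015) solved this problem for lists of length one. Regret $C$ against one arm forces regret of order $NT/C$ against one of the $N$ others. Thus any substantial gain against the default destroys minimax optimality. To our knowledge, the optimal trade-off for longer lists was not known. When there are $K$ separate slots, one can run Lattimore's algorithm in each slot and obtain $C+kNT/C$ against lists with $k$ new items. We show that this rate is optimal against adaptive adversaries, and that it can otherwise be improved by a factor as large as $K$.

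We make the following contributions.

- In Section 3.1, we give an algorithm that takes any prior over the items and any target $C$. It tests randomly chosen items at a fine resolution, and uses what they earn to pay for more exploration.
- In Sections 3.2 and 3.3, we prove upper and lower bounds that match up to logarithmic factors for every matroid, predicted list and predicted order, provided $T\ge K^2$.
- In Section 3.4, we specialize to top-$K$ lists. Against oblivious adversaries, regret $\sqrt{NT/K}$ against the default is compatible with near-minimax regret. Alternatively, one can have $\tilde O(\sqrt{(k+1)NT})$ for every $k$ at once. Both are impossible against adaptive adversaries.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $v(A)=\sum_{e\in A}v(e)$.

Let $\mathcal M$ be a loopless matroid of rank $K\ge1$ on a set $E$ of $L$ items. The learner is given a basis $S_0$, the *predicted list*. The other $N=L-K\ge1$ items are *challengers*. We identify them with $[N]$, in the predicted order. Throughout, $\Lambda=40\log(2LT)$, and $\tilde O$ hides powers of $\Lambda$.

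In round $t\in[T]$, the environment chooses $\ell_t\in[0,1]^E$. The learner chooses a basis $A_t$ and observes $\ell_t(e)$ for $e\in A_t$. Its regret against a fixed basis $S$ is
$$R(S)=\mathbf E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(S)\big).$$
The environment is *stochastic* if the $\ell_t$ are i.i.d., *oblivious* if the whole sequence is chosen in advance, and *adaptive* if $\ell_t$ may depend on $A_1,\dots,A_{t-1}$.

The *regret profile* $R^{\rm obl}(k,m)$ of an algorithm is the supremum of $R(S)$ over oblivious environments and bases $S$ with
$$|S\setminus S_0|\le k,\qquad S\setminus S_0\subseteq[m].$$
We define $R^{\rm sto}$ and $R^{\rm ad}$ in the same way. The entry $(0,0)$ is the worst-case regret against $S_0$, which we call the *consistency*. Every other entry is at least as large.

The matroid enters our bounds through packing numbers. Let $N_j(m)$ be the largest size of a subset of $[m]$ that can be partitioned into independent sets with at least $j$ elements each. For top-$K$ lists, $N_j(m)=m$ whenever $j\le\min(K,m)$. For $C>0$ and $k,m\ge1$, define
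$$\Phi_C(k,m)=\max_{j\in[k]}\ \min\Big\{jT,\ \sqrt{jN_j(m)T}+\frac{N_j(m)T}{C}\Big\},$$
$$\Phi^{\rm ad}_C(k,m)=\max_{j\in[k]}\ \min\Big\{jT,\ \sqrt{jN_j(m)T}+\frac{jN_j(m)T}{C}\Big\}.$$

## 3 THE REGRET FRONTIER

We first give an algorithm for an arbitrary prior. We then derive a prior from the predicted order and show that the resulting profile is optimal.

### 3.1 Perturbed Leader with Scouts

A simple way to favor $S_0$ is to give each challenger an initial handicap $h$. Ignoring logarithms, exploration then costs $T/h$ per challenger, so consistency $C$ requires $h=NT/C$. A competitor with $k$ new items can gain $kh$ before any of them is noticed.

We therefore add a parallel copy $i'$ of each challenger $i$, called its *scout*. The scout's handicap is multiplied by a uniform random number. This raises the exploration cost by only a logarithmic factor. If many challengers each have a small advantage, some of their scouts get a handicap low enough to profit from it. When the profit covers the cost of exploring twice as much, we halve the handicaps and restart.

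Let $\mathcal M^+$ be the matroid with the scouts added. Replacing scouts by their originals turns a basis of $\mathcal M^+$ into a basis of $\mathcal M$. Each element $e$ has a score $y_e$ and a scale $\sigma_e$. Let $Z_e/\sigma_e$ be independent standard logistic variables, and put
$$\Psi=\mathbf E_Z\max_{A\text{ basis of }\mathcal M}(y+Z)(A),\qquad \Psi^+=\mathbf E_Z\max_{A\text{ basis of }\mathcal M^+}(y+Z)(A).$$
Let $p_e$ and $p_e^+$ be the probabilities that $e$ belongs to the respective maximizers. The difference $\Gamma=\Psi^+-\Psi\ge0$ measures the scouts' profit.

A scout has the same loss as its original. We also add a small surcharge to the losses outside $S_0$:
$$\tilde\ell_t(e)=\ell_t(e)+T^{-1/2}\,\mathbf 1\{e\notin S_0\}\in[0,2].$$

> **Algorithm 1: Perturbed leader with scouts**
>
> **Input:** $C\ge1$ and a prior $\omega$ with $\omega_i\ge1/(2N)$ and $\sum_{i\in[N]}\omega_i\le1$.
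>
> **Initialize:** set the budget $b=C$ and start a phase.
>
> **At the start of a phase:**
> 1. Draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$. Put $h_i=\Lambda T/(b\omega_i)$.
> 2. Set $\sigma_e=8\sqrt T$ for $e\in S_0$, $\ \sigma_i=8\sqrt T+h_i$, and $\sigma_{i'}=8\sqrt T+U_ih_i$.
> 3. Set $y_e=0$ for $e\in S_0$, and $y_e=-\Lambda\sigma_e$ for challengers and scouts.
>
> **In each round $t$:**
> 1. Set $z=0$, draw a fresh $Z$, and toss a fair coin.
> 2. On heads, play the maximizer in $\mathcal M$. For each item $e$ in it, set $z_e=2\tilde\ell_t(e)/p_e$.
> 3. On tails, play the maximizer in $\mathcal M^+$. For each *scout* $e$ in it, set $z_e=2\tilde\ell_t(e)/(p^+_e+4/\sigma_e)$.
> 4. Set $y\leftarrow y-z$. If now $\Gamma\ge4b$, double $b$ and start a new phase.

The original items are updated only on heads. Against an oblivious adversary, their scores therefore evolve independently of the discounts $U_i$ until the next restart.

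**Algorithm 1 Analysis:** We use a smoothed potential as in Abernethy et al. (2015), and the implicit exploration estimate of Kocák et al. (2014) and Neu (2015) for the scouts. The main step shows that while $\Gamma$ is small, no competitor can be far ahead.

**Theorem 1.** *Let $S$ be a basis, $D=S\setminus S_0$, and $V=\sqrt{T\sum_{i\in D}1/\omega_i}$. In every adaptive environment, Algorithm 1 satisfies*
$$R(S)\le C+\Lambda^2V+2\Lambda^2V^2/C. \tag{1}$$
*In particular, $R(S_0)\le C$. In every oblivious environment, if $D\neq\emptyset$, it also satisfies*
$$R(S)\le C+4\Lambda^2V+16\Lambda^3\,\frac TC\,\max_{i\in D}\frac1{\omega_i}+\Lambda K. \tag{2}$$

The proof is in Appendix A. In (1), every new item pays the price $T/(C\omega_i)$. In (2), only the least likely one does.

### 3.2 Choosing the Prior

We arrange the challengers in layers. Process them in the predicted order, and put each into the first layer that remains independent when it is added. If $i$ is the $s_i$-th item placed in layer $d_i$, set
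$$\omega_i=\frac1{2N}+\frac1{2\Lambda^2s_id_i}. \tag{3}$$
The pairs $(s_i,d_i)\in[N]^2$ are distinct, so $\sum_i1/(s_id_i)\le(1+\log N)^2\le\Lambda^2$. Hence (3) is a valid prior.

**Theorem 2.** *Let $T\ge K^2$ and $C\ge1$. Algorithm 1 with the prior (3) has consistency at most $C$ in every environment. For all $k,m\ge1$,*
$$R^{\rm obl}(k,m)\le C+O(\Lambda^5)\,\Phi_C(k,m),\qquad R^{\rm ad}(k,m)\le C+O(\Lambda^5)\,\Phi^{\rm ad}_C(k,m),$$
*with universal constants.*

The proof is in Appendix B. For $C<1$, always playing $S_0$ gives the same bounds. Indeed, $N_j(m)$ is either zero or at least $j$, so each nonzero minimum in the definitions equals $jT$.

### 3.3 Lower Bounds

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix any matroid, predicted list, predicted order, horizon and $C>0$. Every algorithm with $R^{\rm sto}(0,0)\le C$ satisfies, for all $k,m\ge1$,*
$$R^{\rm sto}(k,m)\ge c\,\Phi_C(k,m),\qquad R^{\rm ad}(k,m)\ge c\,\Phi^{\rm ad}_C(k,m).$$

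The proof is in Appendix C.

Theorems 2 and 3 identify the frontier. Take any algorithm, and let $C$ be its consistency in one of the three classes of environments. Our method with this $C$ matches its entire profile in that class, up to a factor $O(\Lambda^5)$. The frontier is therefore the one-parameter family $C+\Phi_C$ for stochastic and oblivious environments, and $C+\Phi_C^{\rm ad}$ for adaptive ones.

### 3.4 Consequences

**One item per round.** For $K=1$, both frontiers have order $C+\min(T,mT/C)$. This recovers the trade-off of Lattimore (2015) up to logarithms.

**Top-$K$ lists.** For $K\le N$ and large $T$, the following rates are tight up to logarithms.

| | Stochastic or oblivious | Adaptive |
|---|---|---|
| Regret with $k\ge1$ new items, at consistency $C\ge N$ | $C+\sqrt{kNT}+NT/C$ | $C+kNT/C$ |
| The same at $C=\sqrt{NT}$ | $\sqrt{kNT}$ | $k\sqrt{NT}$ |
| Best consistency given regret $\tilde O(\sqrt{KNT})$ | $\sqrt{NT/K}$ | $\sqrt{KNT}$ |

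By Theorem 3, regret of order $\sqrt{kNT}$ is unavoidable even if $k$ is known. Against oblivious adversaries, adapting to the quality of the prediction thus costs only logarithmic factors.

**Minimax regret of a given matroid.** Take $C=\sqrt{NT}$ and $T\ge\max(K^2,N)$. The minimax regret of $\mathcal M$ is then $\max_j\sqrt{jN_j(N)T}$, up to logarithms, in all three classes.

**Other action sets.** The matroid assumption cannot simply be dropped. Suppose the actions are $1+N/K$ disjoint lists, and items in the same list have equal losses. This is an ordinary bandit with losses scaled by $K$. The case $K=1$ of Theorem 3 then forces regret of order $\min(KT,KNT/C)$, even for stochastic losses.

## 4 RELATED WORK

**Regret frontiers:** With full information, one can have constant regret against one expert at little cost against the others (Even-Dar et al., 2008; Koolen, 2013). Our restart rule follows the idea of Even-Dar et al. of taking more risk as gains accumulate. Lattimore (2015) is the closest work. For stochastic bandits with one arm per round, his bounds are tight up to constants. Cutkosky et al. (2022) found the trade-off for a hint in stochastic linear bandits on a ball. There, too, a hint can help at no cost in the minimax rate.

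**Protecting a baseline:** Müller et al. (2025) obtain constant regret against a mixed strategy with full support. Hu et al. (2026) obtain logarithmic regret against a semi-bandit baseline that covers every item. Such baselines already explore, whereas a single list does not. Conservative bandits constrain the reward relative to a default throughout the run (Wu et al., 2016). Katariya et al. (2019) use matroid exchanges to explore while staying close to a default list.

**Semi-bandits:** Audibert et al. (2014) give the minimax upper bound, and Lattimore et al. (2018) give a matching lower bound for top-$K$ lists. Neu and Bartók (2016) analyze perturbed-leader methods. Zimmert et al. (2019) exploit the fact that items played with probability near one contribute little variance, as we do. Chen and Honda (2026) give a polynomial-time best-of-both-worlds algorithm for matroids. These works do not study trade-offs between competitors.

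**Model selection:** In several bandit problems, adapting to the complexity of the competitor has a polynomial price (Zhu and Nowak, 2020; Marinov and Zimmert, 2021). Zhu and Nowak subsample arms at several scales, which our random discounts resemble. Marinov and Zimmert use an adversary that reacts to exploration to rule out adaptation to the number of switches. Our adaptive lower bound is in the same spirit.

## 5 CONCLUSION

We determined the optimal regret profiles of matroid semi-bandits with a predicted list. For $K=1$ the frontier is the same, up to logarithms, for all three classes of environments. For longer lists, oblivious and adaptive adversaries are separated by a factor of up to $K$.

Several questions remain. We have not optimized the logarithmic factors. Algorithm 1 uses exact values of $p$, $p^+$ and $\Gamma$, and we make no claim about its running time. Finally, our frontier concerns profiles indexed by $(k,m)$. Characterizing an arbitrary assignment of regret budgets to individual bases remains open.

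## A PROOFS FOR ALGORITHM 1

### Proof of Theorem 1

The proof uses Lemmas 4–6, which follow it. Put $\kappa=2LT\ge4$, so that $55\le\Lambda=40\log\kappa\le15\kappa$. Let $k=|D|$. Since $\omega(D)\le1$, Cauchy–Schwarz gives $k\sqrt T\le V$.

When we discuss a single phase, expectations are conditional on the history before its discounts are drawn. The subscript "end" denotes a value after the last update of the phase, before any reset.

**Step 1: the loss in one phase.** Let $\mathbf E_t$ condition on the past and on $\ell_t$. An original item $e\in E$ is updated with probability $p_e/2$, so
$$\mathbf E_tz_e=\tilde\ell_t(e),\qquad z_e\le4/p_e,\qquad \mathbf E_tz_e^2\le8/p_e.$$
By Lemma 4(b), the two inequalities remain true with $p_e^+$ in place of $p_e$. A scout $e$ is updated with probability $p_e^+/2$, so
$$p_e^+\big(\tilde\ell_t(e)-\mathbf E_tz_e\big)\le8/\sigma_e,\qquad z_e\le4/p_e^+,\qquad \mathbf E_tz_e^2\le8/p_e^+.$$

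Apply Lemma 4(c) to $\Psi$. The expected second-order term is at most $\sum_e8(1-p_e)/\sigma_e$. All bases have $K$ elements, so the part of this sum coming from $S_0$ is
$$T^{-1/2}\sum_{e\in S_0}(1-p_e)=T^{-1/2}\sum_{e\notin S_0}p_e=\langle p,\tilde\ell_t-\ell_t\rangle.$$
The surcharge therefore cancels it. The same computation applies to $\Psi^+$. Writing $\delta\Psi$ and $\delta\Psi^+$ for the changes in round $t$, we get
$$\mathbf E_t\,\delta\Psi\le-\langle p,\ell_t\rangle+\sum_i\frac8{\sigma_i},\qquad
\mathbf E_t\,\delta\Psi^+\le-\langle p^+,\ell_t\rangle+\sum_i\Big(\frac8{\sigma_i}+\frac{16}{\sigma_{i'}}\Big).$$
The learner's expected loss is the average of $\langle p,\ell_t\rangle$ and $\langle p^+,\ell_t\rangle$. The phase ends at a bounded stopping time, and $\Psi\le\Psi^+$. Hence
$$\mathbf E\sum_{t\in\text{phase}}\ell_t(A_t)\le\mathbf E\Big[\Psi^+_{\rm start}+8T\sum_i\Big(\frac1{\sigma_i}+\frac1{\sigma_{i'}}\Big)-\Psi_{\rm end}-\tfrac12\Gamma_{\rm end}\Big].$$

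We bound the first terms. We have $\sum_i1/h_i\le b/(\Lambda T)$ and $h_i\le2N\Lambda T\le15\kappa^2$. Thus
$$\mathbf E\frac1{\sigma_{i'}}=\frac1{h_i}\log\Big(1+\frac{h_i}{8\sqrt T}\Big)\le\frac{3\log\kappa}{h_i},$$
and the sum over $i$ contributes at most $(8+24\log\kappa)b/\Lambda\le3b/4$.

At the start of the phase, pair the new elements of any basis with the elements of $S_0$ that it omits. This gives
$$\Psi^+_{\rm start}\le\sum_{e\notin S_0}\sum_{e_0\in S_0}\mathbf E\,(Z_e-Z_{e_0}-\Lambda\sigma_e)_+.$$
A logistic variable $Z$ of scale $\sigma$ satisfies $\mathbf E(Z-a)_+\le\sigma e^{-a/\sigma}$. Since $\sigma_{e_0}\le\sigma_e\le16\kappa^2$, each of the at most $\kappa^2$ terms is at most $32\kappa^2e^{-\Lambda/2}$. So $\Psi^+_{\rm start}\le1/4\le b/4$. We conclude that
$$\mathbf E\sum_{t\in\text{phase}}\ell_t(A_t)\le b-\mathbf E\big[\Psi_{\rm end}+\tfrac12\Gamma_{\rm end}\big]. \tag{4}$$

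**Step 2: summing over phases.** Always $\Gamma_{\rm end}\ge0$. If another phase follows, then $\Gamma_{\rm end}/2\ge2b$, which cancels the budget of that next phase. Only the first budget $C$ survives when we sum (4). For each phase define
$$\rho=\mathbf E\Big[-\Psi_{\rm end}-\sum_{t\in\text{phase}}\tilde\ell_t(S)\Big].$$
The total surcharge of $S$ is $k\sqrt T\le V$, so
$$R(S)\le C+V+\mathbf E\sum_{\text{phases}}\rho. \tag{5}$$

By Lemma 4(a), $\Psi$ starts at a nonnegative value and drops by at most $\langle p,z\rangle\le4K$ per round. Also $\Psi^+$ never increases. Thus $\Psi\ge-4KT$ and $\Gamma\le4KT+1/4$ throughout. A restart therefore requires $b\le\kappa$, and there are at most $2+\log_2\kappa\le\Lambda/10$ phases. Their budgets satisfy $\sum1/b\le2/C$.

**Step 3: adaptive environments.** We have $\Psi_{\rm end}\ge y_{\rm end}(S)$, and the estimates for original items are unbiased. By optional stopping,
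$$\rho\le-y_{\rm start}(S)=\Lambda\sum_{i\in D}\sigma_i\le8\Lambda V+\Lambda^2V^2/b. \tag{6}$$
Substituting into (5) proves (1).

**Step 4: oblivious environments.** Condition on the loss sequence. We claim that every phase satisfies
$$\rho\le36\Lambda V+\frac{8\Lambda^3T}{b}\max_{i\in D}\frac1{\omega_i}+5K. \tag{7}$$
Together with (5), this proves (2). If $b\ge\Lambda V$, then (7) follows from (6). Assume therefore that $q:=b/(\Lambda V)<1$.

Imagine that the phase continues until round $T$ without a restart. The actual phase is an initial segment of this process. At any time, let $x_i$ be minus the sum of $\tilde\ell_t(i)$ over the completed rounds of the phase, and put
$$H=y(S\setminus D)+x(D).$$
Then $H$ starts at zero and never increases. By unbiasedness and optional stopping,
$$\rho=\mathbf E[H_{\rm end}-\Psi_{\rm end}].$$

We first show that the scouts are not underestimated. For a scout $e$, write $r=p_e^+/2$ and $v=\tilde\ell_t(e)/\sigma_e\le2/\sigma_e$. When $e$ is updated, which has probability $r$, we have
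$$z_e/\sigma_e\le v/(r+v)\le\log(1+v/r).$$
Hence $\mathbf E_t\exp(z_e/\sigma_e)\le1+v\le\exp(v)$. By Ville's inequality, with probability at least $1-Ne^{-\Lambda}$, at all times and for all $i\in D$,
$$y_{i'}\ge x_i-2\Lambda\sigma_{i'}=x_i-16\Lambda\sqrt T-\phi_iU_i,\qquad \phi_i:=2\Lambda h_i. \tag{8}$$

Now fix the start of a round. Let $\pi_i$ be the prices of Lemma 5 for the current scores, and put $a_i=x_i-\pi_i-16\Lambda\sqrt T$. Lemma 5 and (8) give
$$H-\Psi\le a(D)+16\Lambda V,\qquad \Gamma\ge\sum_{i\in D}(a_i-\phi_iU_i)_+.$$

The scores of the original items depend only on the losses, the coins, and the perturbations of original items. The losses are fixed, so the numbers $a_i$ are independent of $U$. This is the only use of obliviousness. We may therefore apply Lemma 6, and take a union bound over the at most $T$ rounds.

Since $\phi(D)=2\Lambda^2V^2/b$, we have $2q\,\phi(D)=4\Lambda V$. With probability at least $1-(N+T)e^{-\Lambda}$, it follows that at the start of every round
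$$H-\Psi\le20\Lambda V+4\Gamma/q+4\Lambda\max_{i\in D}\phi_i.$$

At the start of the last round of the actual phase, $\Gamma<4b$, so $4\Gamma/q\le16\Lambda V$. That round increases $H-\Psi$ by at most $4K$. On the exceptional event we use $H-\Psi\le4KT$, which contributes at most $1$ in expectation. This proves (7). ∎

### Auxiliary lemmas

**Lemma 4.** *The following statements hold, and (a) and (c) also hold for $\Psi^+$ and $p^+$.*

*(a) $\Psi$ is nondecreasing, $\Psi(y)\ge y(S)$ for every basis $S$, and $\Psi(y-z)\ge\Psi(y)-\langle p,z\rangle$.*

*(b) $p_e^+\le p_e$ for every $e\in E$.*

*(c) If $0\le z_e\le4/p_e$ for all $e$, then*
$$\Psi(y-z)\le\Psi(y)-\langle p,z\rangle+\sum_ep_e(1-p_e)z_e^2/\sigma_e.$$

*Proof.* Part (a) holds because $Z$ is centered and $\Psi$ is convex with gradient $p\ge0$.

The perturbed weights are almost surely distinct. By the greedy algorithm, $e$ belongs to the maximizer exactly when it is not spanned by the heavier elements. Adding elements can thus only remove $e$ from the maximizer, which proves (b).

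For the same reason, lowering other scores can only increase $p_e$. Lowering the coordinates one at a time therefore gives
$$\Psi(y-z)-\Psi(y)\le\sum_e\big[\Psi(y-z_e\mathbf 1_e)-\Psi(y)\big].$$

Fix $e$, put $v=z_e/\sigma_e$, and condition on the other perturbations. Let $r$ be the conditional probability that $e$ is in the maximizer. Unless $e$ lies in every basis, the maximum weight is a constant plus $(y_e+Z_e-\theta)_+$ for some $\theta$. The latter has mean $\sigma_e\log(1+\exp((y_e-\theta)/\sigma_e))$. Lowering $y_e$ by $z_e$ changes this mean by
$$\sigma_e\log(1-r+re^{-v}).$$
If $e$ lies in every basis, the same formula holds with $r=1$. By Jensen's inequality, the unconditional change is at most $\sigma_e\log(1-p_e+p_ee^{-v})$.

It remains to check that $\log(1-p+pe^{-v})\le-pv+p(1-p)v^2$ for $p=p_e$. If $p\le1/2$, the left side is at most $p(-v+v^2/2)$, which suffices. If $p>1/2$, then $z_e\le8\le\sigma_e$, so $v\le1$. In that case apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to $u=v(p-B)$ with $B\sim\mathrm{Bernoulli}(p)$. ∎

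**Lemma 5 (Prices).** *Let $S$ be a basis and $D=S\setminus S_0$. There are numbers $(\pi_i)_{i\in D}$, depending only on $D$ and on the scores and scales of the original items, such that*
$$y(S\setminus D)+\pi(D)\le\Psi,\qquad \Gamma\ge\sum_{i\in D}(y_{i'}-\pi_i)_+.$$

*Proof.* For $I\subseteq D$ and $v\in\mathbb R^E$, let $f_v(I)$ be the largest $v$-weight of a basis of the contraction $\mathcal M/I$. For $v\ge0$, the greedy algorithm gives
$$f_v(I)=\int_0^\infty\big(\operatorname{rank}(I\cup\{e:v_e>s\})-|I|\big)\,ds,$$
which is submodular in $I$. Adding a constant $c$ to all coordinates of $v$ adds $c(K-|I|)$. So $f_v$ is submodular for every $v$, and so is $f=\mathbf E_Zf_{y+Z}$.

Put $\pi_i=f(D\cap[i-1])-f(D\cap[i])$. We have $f(\emptyset)=\Psi$ and $f(D)\ge y(S\setminus D)$. Telescoping gives the first claim.

By submodularity, $f(I)\ge\Psi-\pi(I)$ for every $I\subseteq D$. A basis of $\mathcal M/I$ together with the scouts of $I$ is a basis of $\mathcal M^+$. The perturbations are centered, so
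$$\Psi^+\ge f(I)+\sum_{i\in I}y_{i'}\ge\Psi+\sum_{i\in I}(y_{i'}-\pi_i).$$
Take $I=\{i\in D:y_{i'}>\pi_i\}$. ∎

**Lemma 6 (Random discounts).** *Fix $a_i\in\mathbb R$, $\phi_i>0$ and $q\in(0,1]$. Let the $U_i$ be independent and uniform on $[0,1]$. With probability at least $1-e^{-\Lambda}$,*
$$\sum_ia_i\le2q\sum_i\phi_i+\frac4q\sum_i(a_i-\phi_iU_i)_++4\Lambda\max_i\phi_i.$$

*Proof.* Indices with $a_i<2q\phi_i$ are covered by the first term. Indices with $a_i>2\phi_i$ satisfy $a_i\le2(a_i-\phi_iU_i)$. Let $J$ be the set of remaining indices.

For $i\in J$, put $X_i=\phi_i\mathbf 1\{U_i\le a_i/(2\phi_i)\}$, so that $\mathbf EX_i=a_i/2$. By Lemma 7(a), with the stated probability,
$$a(J)\le4\sum_{i\in J}X_i+4\Lambda\max_i\phi_i.$$
Whenever $X_i>0$, we have $a_i-\phi_iU_i\ge a_i/2\ge qX_i$. Adding the three groups proves the lemma. ∎

## B PROFILE UPPER BOUND PROOF

### Proof of Theorem 2

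Fix $k,m$ and write $N_j=N_j(m)$. We first claim that every independent set $J\subseteq[m]$ of size $j$ contains an item with $s_id_i\le N_j$.

Choose $i\in J$ with the smallest layer number $d=d_i$. Let $I_c$ be the intersection of layer $c$ with $[m]$. Each item of $[m]$ in layer $c$ or later either belongs to $I_c$ or was rejected by that layer. So it is spanned by $I_c$. For $c\le d$, it follows that $I_c$ spans both $J$ and $I_d$. Hence $|I_c|\ge j$ and $|I_c|\ge|I_d|\ge s_i$. The sets $I_1,\dots,I_d$ show that $N_j\ge ds_i$, as claimed.

Now let $S$ be a basis with $D=S\setminus S_0\subseteq[m]$ and $|D|\le k$. Sort $D$ by decreasing $s_id_i$. Applying the claim to the first $j$ items shows that the $j$-th one has
$$1/\omega_i\le2\Lambda^2N_j.$$

Let $\Phi$ denote $\Phi_C(k,m)$ in the oblivious case and $\Phi_C^{\rm ad}(k,m)$ in the adaptive case. Remove from $S$ the first $\min(\lfloor\Phi/T\rfloor,|D|)$ items of $D$, and complete the rest to a basis $S'$ using items of $S_0$. Then $R(S)\le R(S')+\Phi$. If $S'=S_0$, we are done.

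Each remaining index $j$ has $jT>\Phi$. So the second argument of the $j$-th minimum in the definition of $\Phi$ is at most $\Phi$. In particular $N_jT\le\Phi^2/j$, and the quantity $V$ for $S'$ satisfies
$$V^2\le2\Lambda^2\Phi^2\sum_{j\le K}1/j\le2\Lambda^3\Phi^2.$$

In the oblivious case, each remaining item also has $T/(C\omega_i)\le2\Lambda^2\Phi$. Moreover $K\le\sqrt T\le\Phi$. The bound follows from (2).

In the adaptive case, each remaining index has $N_jT/C\le\Phi/j$, so $V^2/C\le2\Lambda^3\Phi$. The bound follows from (1). ∎

## C LOWER BOUND PROOFS

### Proof of Theorem 3

Fix $j\le k$ with $N_j(m)>0$. An independent set of size $s\ge j$ contains at least $s/(2j)$ disjoint subsets of size $j$. So $[m]$ contains disjoint independent sets $I_1,\dots,I_n$ of size $j$ with $jn\ge N_j(m)/2$. It suffices to prove
$$R^{\rm sto}(j,m)\ge\tfrac1{25}\min\{jT,\ j\sqrt{nT}\}, \tag{9}$$
$$R^{\rm sto}(j,m)\ge\tfrac1{425}\min\{jT,\ jnT/C\}, \tag{10}$$
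$$R^{\rm ad}(j,m)\ge\tfrac1{2160}\min\{jT,\ j^2nT/C\}. \tag{11}$$

Call $I_1\cup\dots\cup I_n$ the *pool*. Items outside the pool always have loss $1/2$. Any independent subset $D$ of the pool extends to a basis using items of $S_0$, and we speak of the regret against $D$.

For $\Delta\le1/4$, a pool item is *good* if its losses are Bernoulli$(1/2-\Delta)$, and *bad* if they are Bernoulli$(1/2+\Delta)$. All these losses are independent. The relative entropy between the two laws is at most $9\Delta^2$.

Let $\tau_i$ be the number of plays of item $i$. Suppose two stochastic environments differ only in that the items of a set $I$ are bad under $\mathbf P$ and good under $\mathbf P'$. The chain rule for relative entropy and Lemma 7(b) give
$$\mathbf E'\tau(I)\le\big(2+18|I|T\Delta^2\big)\,\mathbf E\,\tau(I). \tag{12}$$

Let $\mathbf E_0$ refer to the environment in which the whole pool is bad. There, the regret against $S_0$ is $\Delta$ times the expected number of plays of pool items. By consistency, one of the $n$ sets, denoted $I^*$, satisfies
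$$\mathbf E_0\tau(I^*)\le C/(n\Delta). \tag{13}$$

**Proof of (9).** Take $\Delta=\frac15\min(1,\sqrt{n/T})$. Make each pool item good independently with probability $q=1/(4n)$.

Fix an item $i$ and condition on the types of the others. By (12), the learner's expected gain over the level $1/2$ from item $i$ is
$$\Delta\big(q\,\mathbf E'\tau_i-(1-q)\,\mathbf E\tau_i\big)\le\Delta\big(q(2+n)-(1-q)\big)\mathbf E\tau_i\le0.$$

Build an independent set $D$ of good items by visiting $I_1,\dots,I_n$ in turn. By the augmentation property, each contains $j-|D|$ items that jointly extend the current $D$. Choose them without looking at their types, and add the good ones.

Each visit multiplies $\mathbf E(j-|D|)$ by $1-q$. At the end, $|D|\le j$ and $\mathbf E|D|\ge j(1-e^{-1/4})\ge j/5$. The regret against $D$, averaged over the types, is at least $\Delta Tj/5$. Some assignment of types attains this.

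**Proof of (10).** Put $v=\min(jT,jnT/C)$ and $\Delta=\frac1{36}\min(1,n/C)$. Make $I^*$ good and the rest of the pool bad. By (12) and (13), the regret against $I^*$ is at least
$$\Delta\big(jT-\mathbf E'\tau(I^*)\big)\ge\Delta jT\Big(1-\frac{18\Delta C}{n}\Big)-\frac{2C}n\ge\frac v{72}-\frac{2C}n.$$
If $v\ge288C/n$, this is at least $v/144$. Otherwise $v^2\le(288C/n)(jnT/C)=288jT$. Then (9) gives regret at least $j\sqrt T/25\ge v/425$.

**Proof of (11).** Take $\Delta=\frac1{360}\min(1,jn/C)$. Consider a binary table $\xi=(\xi_{i,s})$, indexed by pool items $i$ and $s\in[T]$. It defines an adaptive environment: if item $i$ has been played $s$ times so far, its current loss is $\xi_{i,s+1}$.

Let $Q_0$ be the law under which all entries are independent Bernoulli$(1/2+\Delta)$. Under $Q_0$, the learner's actions and observations have the same law as when the whole pool is bad. So (13) holds, and the learner's average regret against $S_0$ is nonnegative.

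For $i\in I^*$, let
$$g_i(\xi)=\mathbf E\Big[\sum_t\big(\tfrac12-\ell_t(i)\big)\ \Big|\ \xi\Big].$$
In the environment $\xi$, compare with the fixed set $\{i\in I^*:g_i(\xi)>0\}$. Averaging over $Q_0$ gives
$$R^{\rm ad}(j,m)\ge\sum_{i\in I^*}\mathbf E_{Q_0}(g_i)_+. \tag{14}$$

Fix $i\in I^*$. Let $\lambda_s$ be the likelihood ratio of the good law to the bad law on the first $s$ entries of row $i$. Let $\nu$ be the first $s$ with $\lambda_s\ge2$, or $\infty$ if there is none. Define $Q_i$ by $dQ_i/dQ_0=\lambda_{\min(\nu,T)}$.

One entry multiplies the likelihood ratio by at most $3/2$, so $Q_i\le3Q_0$. Therefore
$$\mathbf E_{Q_0}(g_i)_+\ge\tfrac13\,\mathbf E_{Q_i}g_i.$$

Under $Q_i$, given the observed history, the current loss of $i$ has mean $1/2-\Delta$ until $\nu$ entries of its row have been observed. Afterwards it has mean $1/2+\Delta$. Hence
$$\mathbf E_{Q_i}g_i\ge\Delta T\big(1-2Q_i(\nu\le\tau_i)\big).$$

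The likelihood ratio of the observed history is $\lambda=\lambda_{\min(\nu,\tau_i)}$. We have $\mathbf E_{Q_0}\lambda=1$, and the chain rule gives $\mathbf E_{Q_0}[-\log\lambda]\le9\Delta^2\mathbf E_0\tau_i$. The quantity $\lambda-1-\log\lambda$ is nonnegative, and it exceeds $0.3$ when $\nu\le\tau_i$. Thus
$$Q_i(\nu\le\tau_i)\le3Q_0(\nu\le\tau_i)\le90\Delta^2\,\mathbf E_0\tau_i.$$

Substituting into (14) and using (13),
$$R^{\rm ad}(j,m)\ge\frac{\Delta T}3\Big(j-\frac{180\Delta C}{n}\Big)\ge\frac{\Delta jT}6.$$
This is (11). ∎

## D TECHNICAL TOOLS

**Lemma 7.**

*(a) If $X_1,X_2,\dots,X_n$ are independent and lie in $[0,M]$, then $\sum_iX_i\ge\frac12\sum_i\mathbf EX_i-M\Lambda$ with probability at least $1-e^{-\Lambda}$.*

*(b) If $X\in[0,M]$, then $\mathbf E'X\le2\,\mathbf EX+2M\,\mathrm{KL}(\mathbf P\,\|\,\mathbf P')$ for any two laws $\mathbf P,\mathbf P'$.*

*Proof.* Both parts are standard. Since $e^{-u}\le1-u/2$ on $[0,1]$, any $X\in[0,M]$ satisfies $\log\mathbf Ee^{-X/M}\le-\mathbf EX/(2M)$. Part (a) follows from independence and Markov's inequality. For (b), the Donsker–Varadhan inequality gives
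$$-\mathbf EX/M\le\mathrm{KL}(\mathbf P\,\|\,\mathbf P')+\log\mathbf E'e^{-X/M}\le\mathrm{KL}(\mathbf P\,\|\,\mathbf P')-\mathbf E'X/(2M).\qquad∎$$
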